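# A short proof of corrected convergence rates for regularized Kronecker structured covariance estimation using modified Cholesky decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dai, Hao, Jin and Liang stated convergence rates for an estimator of a Kronecker structured covariance matrix that shrinks and smooths the modified Cholesky factors. We give a short proof of a corrected form of their theorem, for matrix normal data under their eigenvalue, growth and smoothing conditions. The proof treats one row at a time and covers every local minimizer. The published statement, read literally, is false, and two corrections are made. The shrinkage parameters need a lower bound, which the original proof also uses. The rates for the Cholesky factors then hold as published. The rates for the innovation variances need an additional smoothing term, which is negligible under several simple conditions. Counterexamples show that neither correction can be omitted.

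**KEYWORDS**
Covariance matrix estimation; Kronecker structure; modified Cholesky decomposition; regularization; convergence rate

## 1. Introduction

A Kronecker product $\Psi\otimes\Sigma$ describes the dependence in a matrix-valued observation by one covariance matrix for the rows and another for the columns. The two are usually fitted in turn by the flip-flop algorithm [1]. For ordered variables, the modified Cholesky decomposition (MCD) of Pourahmadi [2] turns covariance estimation into a sequence of regressions, which Huang et al. [3] regularized by penalizing the likelihood.

Dai et al. [4] combined these ideas, with a shrinkage penalty and a smoothing penalty on each Cholesky factor. Their main result [4, Theorem 4.1] gives rates for the two triangular factors and the two diagonal factors. Following Jiang [5] and using tools of Lam and Fan [6], they expand the joint likelihood around the truth and bound the resulting terms. This comparison is made only where all four errors lie on the boundaries of their balls simultaneously, which is not the whole boundary of the neighbourhood. Sun and Khare [7] identified the same gap in several analyses of sparse Kronecker precision matrices, and repaired it for that problem. We know of no other proof of the theorem in [4].

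Another line of work studies one factor with the other held fixed. Tsiligkaridis et al. [8] and Lyu et al. [9] did so for the graphical lasso, and Zhan and Katzfuss [10] for Cholesky factors with a prescribed sparsity pattern. Weak interaction between the factors also underlies the analysis of the unpenalized estimator by Franks et al. [11]. We borrow this viewpoint, together with the basic inequality for the lasso [12] and the device of testing stationarity in the direction of the truth, as in Loh and Wainwright [13].

The purpose of this paper is to derive the rates from two inequalities. The first bounds the error in one row of a Cholesky factor. The second bounds the noise that these errors pass to the other factor. Together they show that any noise not absorbed by the shrinkage penalty is halved in passing between the factors. No Taylor expansion of the likelihood, neighbourhood of the truth or boundary argument is needed. The only outside tools are the Hanson–Wright inequality and the size of a net of the sphere.

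Our theorem uses the eigenvalue, growth and smoothing conditions of [4], but differs from the published statement in two places. It makes explicit the lower bound on the shrinkage parameters used in the original proof, and it adds a smoothing term to the rates for the diagonal factors. We show that the statement is false if either change is omitted, and give conditions under which all four published rates hold unchanged.

Section 2 defines the estimator, and Section 3 reduces it to one factor at a time. Section 4 states the results, and Section 5 concludes. The main proofs are in the appendices.

We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of absolute entries. The subscript $0$ marks true parameters. Also, $x_+=\max(x,0)$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

## 2. Regularized estimation using modified Cholesky decomposition

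Let $X_1,\dots,X_n$ be independent $p\times q$ matrices with $\operatorname{vec}X_i\sim N(0,\Psi_0\otimes\Sigma_0)$, where $(\Psi_0)_{11}=1$ and $pq\ge2$. The dimensions and parameters may depend on $n$. The MCD writes
$$
\Sigma^{-1}=\Omega_1=T_1'D_1^{-1}T_1,\qquad \Psi^{-1}=\Omega_2=T_2'D_2^{-1}T_2,
$$
where $T_k$ is unit lower triangular, $D_k$ is positive diagonal, and $(D_2)_{11}=1$. The roughness of an $m\times m$ factor along its subdiagonals is
$$
R(T)=\sum_{t=2}^{m-2}\sum_{j=1}^{t-1}\left(T_{t+2,t+2-j}-2T_{t+1,t+1-j}+T_{t,t-j}\right)^2 .
$$
The estimator of [4] minimizes
$$
F=q\log\det D_1+p\log\det D_2+\frac1n\sum_{i=1}^n\operatorname{tr}(\Omega_1X_i\Omega_2X_i')
+\sum_{k=1}^2\left\{\lambda_{sh,k}\|T_k-I\|_1+\lambda_{sm,k}R(T_k)\right\}. \tag{1}
$$
The likelihood is divided by $n$, as in the proof in [4, Appendix 2], which fixes the scale of the tuning parameters.

We call $(\hat T_1,\hat D_1,\hat T_2,\hat D_2)$ a *blockwise minimizer* if $F$ cannot be decreased by changing only one of the four matrices. Every local minimizer is one, since $F$ is convex in each $T_k$ and each $D_k^{-1}$ separately. So is every fixed point of the flip-flop iteration with exact updates.

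## 3. Reduction to one Kronecker factor

Fix a blockwise minimizer and put
$$
\tau_1=\frac{\operatorname{tr}(\hat\Omega_1\Sigma_0)}p,\quad
\tau_2=\frac{\operatorname{tr}(\hat\Omega_2\Psi_0)}q,\quad
S_1=\frac{\sum_iX_i\hat\Omega_2X_i'}{nq\tau_2},\quad
S_2=\frac{\sum_iX_i'\hat\Omega_1X_i}{np\tau_1}.
$$
Rescale the tuning parameters as
$$
\lambda_1=\lambda_{sh,1}/q,\quad \mu_1=\lambda_{sm,1}/q,\quad \lambda_2=\lambda_{sh,2}/p,\quad \mu_2=\lambda_{sm,2}/p .
$$
Let $\hat u_t'$ be row $t$ of $\hat T_1$, and let $V_t=\hat u_t'S_1\hat u_t$. With the second factor fixed, the trace term in (1) is $q\tau_2\operatorname{tr}(\Omega_1S_1)$. Differentiating in $D_1$ therefore gives
$$
\hat D_1=\tau_2\operatorname{diag}(V_1,\dots,V_p). \tag{2}
$$
Hence, with the $V_t$ held fixed, $\hat T_1$ minimizes the convex function
$$
\sum_{t=1}^p (TS_1T')_{tt}/V_t+\lambda_1\|T-I\|_1+\mu_1R(T). \tag{3}
$$

The expression (1) is invariant under $(D_1,D_2)\mapsto(cD_1,D_2/c)$. Its derivative in the constrained entry $(D_2)_{11}$ thus vanishes whenever its derivatives in all the other variances do. So (2) and (3) also hold with the factors exchanged. Below, "by symmetry" refers to this exchange, which amounts to transposing the data.

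## 4. Main results: convergence rates

Let $s_k$ count the nonzero lower triangular entries of $T_{k,0}$. The diagonal may be included or excluded, and a count of zero is replaced by one. Thus $1\le s_1\le p^2$ and $1\le s_2\le q^2$. With
$$
\varepsilon=\sqrt{\log(pq)/n},
$$
the conditions of [4] are as follows.

- **(C1)** The eigenvalues of $\Sigma_0$ and $\Psi_0$ lie in $(1/d,d)$ for a constant $d$.
- **(C2)** $s_1s_2\varepsilon^2\to0$.
- **(C3)** $\max(s_1,s_2)\max(p,q)\,\varepsilon^2\to0$.

Define
$$
\kappa_1=\frac{s_1s_2\varepsilon^2}{q}+\mu_1R(T_{1,0}),\qquad
\kappa_2=\frac{s_1s_2\varepsilon^2}{p}+\mu_2R(T_{2,0}),\qquad
b_k=\min\{\kappa_k^2,\ \mu_k^2\kappa_k^2,\ \mu_k^3\kappa_k\}.
$$

**Theorem 4.1:** *Assume (C1)–(C3). There is a constant $K$, depending only on $d$, with the following property. Suppose that*
$$
K\sqrt{s_2q}\,\varepsilon\le\lambda_{sh,1}=O(\sqrt{s_2q}\,\varepsilon),\qquad
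K\sqrt{s_1p}\,\varepsilon\le\lambda_{sh,2}=O(\sqrt{s_1p}\,\varepsilon), \tag{4}
$$
*and that the nonnegative smoothing parameters satisfy*
$$
\lambda_{sm,1}R(T_{1,0})=O(qs_1s_2\varepsilon^2),\qquad
\lambda_{sm,2}R(T_{2,0})=O(ps_1s_2\varepsilon^2). \tag{5}
$$
*Then $F$ attains its minimum with probability tending to one. Uniformly over all blockwise minimizers,*
$$
\|\hat T_k-T_{k,0}\|_F^2=O_P(\kappa_k)=O_P\{s_1s_2\log(pq)/n\},\qquad k=1,2,
$$
$$
\|\hat D_1-D_{1,0}\|_F^2=O_P\{p\log(pq)/n+b_1\},\qquad
\|\hat D_2-D_{2,0}\|_F^2=O_P\{q\log(pq)/n+b_2\}.
$$

Appendices 1 and 2 contain the proof. The statement in [4] has neither the lower bounds in (4) nor the terms $b_k$. Its proof, however, sets $\lambda_{sh,k}$ to a large multiple of the rate in (4), and takes $\lambda_{sm,k}$ to be $o(1)$ and sufficiently small. Case (d) below recovers all four published rates for sufficiently small smoothing parameters in every model satisfying (C1)–(C3).

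**Corollary 4.2:** *Under the assumptions of Theorem 4.1, the terms $b_1,b_2$ can be deleted if*

- *(a) $s_1^2s_2^2\varepsilon^2=O\{\min(p,q)\}$.*

*They can also be deleted if $\lambda_{sm,1}$ and $\lambda_{sm,2}$ are bounded and any one of the following holds:*

- *(b) $p\asymp q$;*
- *(c) $s_1=O(p)$ or $s_2=O(q)$;*
- *(d) $\lambda_{sm,k}^2R(T_{k,0})=O(s_1s_2\varepsilon^2)$ for $k=1,2$.*

**Proof:** By symmetry it suffices to bound $r=b_1/(p\varepsilon^2)$. By (5), $\kappa_1=O(s_1s_2\varepsilon^2)$, which settles (a). In the other cases $\mu_1=O(1/q)$.

In (b), the bound $b_1\le\mu_1^3\kappa_1$ gives $r=O(p/q)$. In (c), the bound $b_1\le\mu_1^2\kappa_1^2$ gives $r=O\{s_1^2s_2^2\varepsilon^2/(pq^2)\}$. This is $O(s_1s_2\varepsilon^2)$ if $s_1=O(p)$, and $O(s_1p\varepsilon^2)$ if $s_2=O(q)$. In (d), $\mu_1\kappa_1=O(s_1\varepsilon^2)$, so again $r=O(s_1p\varepsilon^2)$. Now apply (C2) and (C3). ■

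Neither correction can be omitted in general, as shown in Appendix 3.

**Proposition 4.3:**

*(i) Without the lower bounds in (4), the rate for $\hat T_1$ can fail although all other assumptions of Theorem 4.1 hold.*

*(ii) There are models and tuning parameters satisfying all assumptions of Theorem 4.1, with $\lambda_{sm,1},\lambda_{sm,2}\to0$, for which $b_1/(p\varepsilon^2)\to\infty$ and, with probability tending to one, every blockwise minimizer satisfies $\|\hat D_1-D_{1,0}\|_F^2\ge cb_1$ for a constant $c>0$.*

## 5. Conclusion

Under (C1)–(C3), (4) and (5), the convergence rates follow from the stationarity conditions of a single factor and a contraction between the two factors. They therefore hold at every local minimizer and every fixed point of the exact flip-flop iteration. Convergence of the iteration itself is not addressed. The extra term in the variance rates is attained in Proposition 4.3, but we do not claim that it is sharp for every model and choice of smoothing parameters.

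## Appendices

## Appendix 1. Three lemmas

Assume (C1)–(C3), (4) and (5). Fix $\alpha\in(0,1)$, let $n$ be large, and put $\bar\varepsilon=\sqrt{\log(pq/\alpha)/n}$. The constants $C$ and $C_0$ depend only on $d$. The notation $\lesssim$ allows a constant that also depends on $\alpha$ and on the constants in (4) and (5). In particular, $\bar\varepsilon\lesssim\varepsilon$.

Let $u_t'$ be row $t$ of $T_{1,0}$, let $m_t$ count its nonzero off-diagonal entries, and let $\sigma_t^2=(D_{1,0})_{tt}=u_t'\Sigma_0u_t$. Since $\|u_t\|\ge1$ and $\sigma_t^2$ is a conditional variance under $\Sigma_0$, (C1) gives $1/d\le\sigma_t^2\le d$ and $\|u_t\|\le d$. Put
$$
\delta_t=\hat u_t-u_t,\qquad \theta_t=\|\delta_t\|/\|\hat u_t\| .
$$
The vector $\delta_t$ is supported on the first $t-1$ coordinates, and $\Sigma_0T_{1,0}'=T_{1,0}^{-1}D_{1,0}$ is lower triangular. Hence $\delta_t'\Sigma_0u_t=0$.

Let $\mathcal U_k$ consist of the rows of $T_{k,0}$, written as columns, and the coordinate vectors of the same dimension. The noise in the first factor, and the part of it not absorbed by the penalty, are
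$$
\nu_1=\max_{x,\tilde x\in\mathcal U_1}|x'(S_1-\Sigma_0)\tilde x|,\qquad
\xi_1=\left(\nu_1-\frac{\lambda_1}{4d}\right)_+ .
$$
Define $\nu_2$ and $\xi_2$ by symmetry.

**Lemma A.1:** *With probability at least $1-\alpha$, the following bounds and their transposed versions hold.*

*(a) For all nonzero $x\in\mathbb R^p$ and $y\in\mathbb R^q$,*
$$
\frac12\le\frac{n^{-1}\sum_i(x'X_iy)^2}{(x'\Sigma_0x)(y'\Psi_0y)}\le\frac32 .
$$

*(b) For all $y,\tilde y\in\mathcal U_2$, the matrix $W=n^{-1}\sum_iX_iy\tilde y'X_i'-(y'\Psi_0\tilde y)\Sigma_0$ satisfies*
$$
\max_t|u_t'Wu_t|\le C\bar\varepsilon,\qquad
|\operatorname{tr}(\Sigma_0^{-1}W)|\le C\sqrt p\,\bar\varepsilon,\qquad
\|W\|\le C\sqrt p\,\bar\varepsilon .
$$

**Proof:** For a standard normal vector $g$ and a fixed square matrix $M$, the Hanson–Wright inequality [14, Theorem 1.1] gives $|g'Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt z+\|M\|z)$ with probability at least $1-2e^{-z}$. For fixed $A$ and $B$,
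$$
Z(A,B)=n^{-1}\sum_i\operatorname{tr}(AX_iBX_i')-\operatorname{tr}(A\Sigma_0)\operatorname{tr}(B\Psi_0)
$$
is such a centred form, with $M=n^{-1}I_n\otimes\Psi_0^{1/2}B'\Psi_0^{1/2}\otimes\Sigma_0^{1/2}A\Sigma_0^{1/2}$. Thus, for $0<z\le n$,
$$
P\left\{|Z(A,B)|>C\|A\|_F\|B\|_F\sqrt{z/n}\right\}\le2e^{-z}. \tag{A1}
$$

The unit sphere of $\mathbb R^m$ has a $1/8$-net with at most $17^m$ points [15, Corollary 4.2.13]. Replacing one argument at a time shows that a multilinear form in at most four arguments has norm at most twice its maximum absolute value over such nets.

Now take union bounds in (A1), with $z_0$ a large absolute multiple of $\log(pq/\alpha)$.

- For the first two bounds in (b), use $B=y\tilde y'$, $A=u_tu_t'$ or $\Sigma_0^{-1}$, and $z=z_0$.
- For the third, use the same $B$, $A=x\tilde x'$ with $x,\tilde x$ in a net, and $z=pz_0$.
- For (a), use $Z(x\tilde x',y\tilde y')$ with all four vectors in nets, and $z=(p+q)z_0$.

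In each case $z=o(n)$ by (C3). In particular, the last form has norm $o(1)$, which gives (a) by (C1). ■

The rest of the proof is deterministic and takes place on this event. Writing $\hat\Omega_2$ as a sum of matrices $yy'$, part (a) gives, in the positive semidefinite order,
$$
\tfrac12\Sigma_0\preceq S_1\preceq\tfrac32\Sigma_0,\qquad\text{so that}\qquad V_t\ge\frac{\|\hat u_t\|^2}{2d}\ge\frac1{2d}. \tag{A2}
$$

**Lemma A.2:** *Let $g_t'$ be row $t$ of $\mu_1\nabla R(\hat T_1)$. Then*
$$
\frac{\theta_t^2}{3d^2}+g_t'\delta_t\le4d\left(\sqrt{m_t}\,\lambda_1+\sqrt p\,\xi_1\right)\theta_t, \tag{A3}
$$
*and consequently*
$$
\sum_t\theta_t^2+\mu_1R(\hat T_1)\lesssim\kappa_1+p\xi_1^2. \tag{A4}
$$

**Proof:** Moving $\hat u_t$ towards $u_t$ cannot decrease (3). Differentiate the smoothing term in this direction, and use convexity for the other two terms, to get
$$
\frac{\delta_t'S_1\delta_t+2\delta_t'S_1u_t}{V_t}+\lambda_1(\|\hat u_t\|_1-\|u_t\|_1)+g_t'\delta_t\le0 .
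$$
By (A2), $\delta_t'S_1\delta_t/V_t\ge\theta_t^2/(3d^2)$. Since $\delta_t'\Sigma_0u_t=0$, we have $|\delta_t'S_1u_t|\le\nu_1\|\delta_t\|_1$. The scalar inequality $|a+b|-|a|\ge|b|-2\min(|a|,|b|)$ gives
$$
\|\hat u_t\|_1-\|u_t\|_1\ge\|\delta_t\|_1-2\sqrt{m_t}\min(\|u_t\|,\|\delta_t\|)\ge\|\delta_t\|_1-4d\sqrt{m_t}\,\theta_t,
$$
where the last step uses $\|\hat u_t\|\le2\max(\|u_t\|,\|\delta_t\|)$. Finally, by (A2),
$$
(2\nu_1/V_t-\lambda_1)\|\delta_t\|_1\le2\xi_1\|\delta_t\|_1/V_t\le4d\sqrt p\,\xi_1\theta_t .
$$
These bounds prove (A3).

Sum (A3) over $t$. Convexity of $R$ gives $\sum_tg_t'\delta_t\ge\mu_1\{R(\hat T_1)-R(T_{1,0})\}$. The right side is at most $\sum_t\theta_t^2/(6d^2)+C(s_1\lambda_1^2+p^2\xi_1^2)$ if the rows are bounded separately, which yields
$$
\sum_t\theta_t^2+\mu_1R(\hat T_1)\lesssim\kappa_1+p^2\xi_1^2 . \tag{A4$'$}
$$
This is weaker than (A4) by a factor $p$ in the last term. We therefore establish (A4) only in A2.1, where we show that $p\xi_1\lesssim\lambda_1$. Until then we use the following refinement of (A3).

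Suppose that $S_1-\Sigma_0=N_1+E_1$, where $|x'N_1\tilde x|\le\lambda_1/(4d)$ for all $x,\tilde x\in\mathcal U_1$. Then $|\delta_t'S_1u_t|\le\lambda_1\|\delta_t\|_1/(4d)+d\|E_1\|\|\delta_t\|$. The argument above now gives (A3) with $\sqrt p\,\xi_1$ replaced by $d\|E_1\|$. Let $\zeta_1$ be the least value of $\|E_1\|$ over all such decompositions, and define $\zeta_2$ by symmetry. Summing as before, and using $s_1\lambda_1^2\lesssim\kappa_1$, we obtain
$$
\sum_t\theta_t^2+\mu_1R(\hat T_1)\lesssim\kappa_1+p\zeta_1^2,\qquad \xi_1\le d^2\zeta_1 . \tag{A5}
$$
■

The quantity $\zeta_k$ measures the unabsorbed noise in operator norm, and it is this quantity that contracts. We need the following uniform bound, obtained in the proof of Lemma A.1(a): for all unit vectors $y,\tilde y$, the matrix $W$ of that lemma satisfies
$$
\|W\|\le\omega:=C\sqrt{p+q}\,\bar\varepsilon . \tag{A6}
$$
By (C3), $\omega^2\max(s_1,s_2)\to0$.

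**Lemma A.3:** *For large $n$, one can write $S_2-\Psi_0=N+E$ with*
$$
\max_{y,\tilde y\in\mathcal U_2}|\tilde y'Ny|\le2C_0\bar\varepsilon\sqrt{s_1/p},\qquad \|E\|\le\zeta_1/2. \tag{A7}
$$
*Moreover,*
$$
\nu_2\le C_0\bar\varepsilon\left\{p^{-1/2}+\nu_1+\Big(\sum_t\theta_t^2\Big)^{1/2}\right\}. \tag{A8}
$$

**Proof:** For vectors $y,\tilde y$, form $W$ as in Lemma A.1 and put $f(x)=x'Wx/x'S_1x$. By (2),
$$
\tilde y'(S_2-\Psi_0)y=\frac{\operatorname{tr}(\hat\Omega_1W)}{\operatorname{tr}(\hat\Omega_1\Sigma_0)}=\frac1Q\sum_tf(\hat u_t),\qquad
Q=\sum_t\frac{\hat u_t'\Sigma_0\hat u_t}{V_t}\ge\frac{2p}3 .
$$
Write $S_2-\Psi_0=G+H$, where $G$ is defined by $\tilde y'Gy=\operatorname{tr}(\Sigma_0^{-1}W)/Q=\sum_tu_t'Wu_t/(Q\sigma_t^2)$.

The function $f$ is scale invariant and, by (A2), is $C\|W\|$-Lipschitz on the unit sphere. The unit vectors along $\hat u_t$ and $u_t$ are at most $2\theta_t$ apart, and $|u_t'S_1u_t-\sigma_t^2|\le\nu_1$. Therefore
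$$
|\tilde y'Hy|\le\frac Cp\sum_t\left(\|W\|\theta_t+\nu_1|u_t'Wu_t|\right).
$$
Put $\Theta=(\sum_t\theta_t^2)^{1/2}$. For $y,\tilde y\in\mathcal U_2$, Lemma A.1(b) gives
$$
|\tilde y'Gy|\le C_0\bar\varepsilon p^{-1/2},\qquad |\tilde y'Hy|\le C_0\bar\varepsilon(\Theta+\nu_1),
$$
which proves (A8). For unit vectors, (A6) gives $\|H\|\le C\omega(\Theta/\sqrt p+\nu_1)$.

By (A5), $\Theta\lesssim\sqrt{\kappa_1}+\sqrt p\,\zeta_1$ and $\nu_1\lesssim\lambda_1+\zeta_1$. Let $a=\sqrt{\kappa_1/p}+\lambda_1$. We split $H=H_\theta+H_\nu$ according to the two terms just bounded: $H_\theta$ comes from $f(\hat u_t)-f(u_t)$, and $H_\nu$ from $f(u_t)-u_t'Wu_t/\sigma_t^2$. Put $G$ in $N$, and allocate these two matrices as follows.

- If $\zeta_1\le\sqrt{\kappa_1/p}$, put $H_\theta$ in $N$, where it contributes $O(\bar\varepsilon\sqrt{\kappa_1})$. Otherwise put it in $E$, where it contributes $O(\omega\zeta_1)$.
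- If $\zeta_1\le a$, put $H_\nu$ in $N$, where it contributes $O(\bar\varepsilon a)=O(\bar\varepsilon\sqrt{\kappa_1})$. Otherwise put it in $E$, where it contributes $O(\omega\zeta_1)$.

Since $\kappa_1\lesssim s_1s_2\varepsilon^2=o(s_1/p)$ by (5) and (C3), and $\omega\to0$, this proves (A7). ■

## Appendix 2. Proof of Theorem 4.1

### A2.1. The noise terms

Take $K=16dC_0$. By (4), the first bound in (A7) is at most $\{\bar\varepsilon/(2\varepsilon)\}\,\lambda_2/(4d)$.

If $pq\ge1/\alpha$, then $\bar\varepsilon\le2\varepsilon$, so the decomposition in Lemma A.3 is admissible in the definition of $\zeta_2$. Hence $\zeta_2\le\zeta_1/2$. By symmetry $\zeta_1\le\zeta_2/2$, so $\zeta_1=\zeta_2=0$.

If $pq<1/\alpha$, the dimensions are bounded and $\lambda_1\asymp\lambda_2\asymp\varepsilon$. Then (A7) gives $\zeta_2\le\|N\|+\|E\|\le O(\varepsilon)+\zeta_1/2$. By symmetry $\zeta_1+\zeta_2\lesssim\varepsilon$.

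In both cases $p\zeta_1\lesssim\lambda_1$, and thus $p\xi_1\lesssim\lambda_1$. This also completes the proof of (A4).

### A2.2. The triangular factors

By (A5) and (C2),
$$
\sum_t\theta_t^2+\mu_1R(\hat T_1)\lesssim\kappa_1\to0. \tag{A9}
$$
Since $\|\delta_t\|\le\theta_t(d+\|\delta_t\|)$, we get $\|\delta_t\|\le2d\theta_t$ for large $n$. Thus $\|\hat T_1-T_{1,0}\|_F^2\lesssim\kappa_1$. By (A2), $\nu_1\le C$, so (A8) gives $\nu_2\lesssim\varepsilon$. By symmetry, $\|\hat T_2-T_{2,0}\|_F^2\lesssim\kappa_2$ and $\nu_1\lesssim\varepsilon$.

### A2.3. The diagonal factors

The variances depend on the squares of the row errors, so we first bound $\sum_t\|\delta_t\|^4$. By (A3),
$$
\|\delta_t\|\lesssim(\sqrt{m_t}+p^{-1/2})\lambda_1+\|g_t\| .
$$
The second difference operator has norm at most $4$, so (A9) gives $\sum_t\|g_t\|^2\le64\mu_1^2R(\hat T_1)\lesssim\mu_1\kappa_1$. Also $\|g_t\|\lesssim\mu_1$. Indeed, each entry of $g_t/\mu_1$ is a combination, with bounded coefficients, of the entries on the same subdiagonal in rows $t-2,\dots,t+2$ of $\hat T_1$, and these rows have bounded norm.

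Next, $\sum_tm_t^2\le ps_1$, and $s_1\lambda_1^4\lesssim s_1s_2^2\varepsilon^4/q^2\lesssim\varepsilon^2$ by (C2). Combining these bounds with the direct estimate $\sum_t\|\delta_t\|^4\lesssim\kappa_1^2$ yields
$$
\sum_t\|\delta_t\|^4\lesssim\rho_1:=p\varepsilon^2+b_1 .
$$
Expanding $V_t=(u_t+\delta_t)'S_1(u_t+\delta_t)$ gives $|V_t-\sigma_t^2|\le\nu_1+2\nu_1\sqrt p\,\|\delta_t\|+C\|\delta_t\|^2$. Hence, by (2) and symmetry,
$$
\|\hat D_1/\tau_2-D_{1,0}\|_F^2\lesssim\rho_1,\qquad
\|\hat D_2/\tau_1-D_{2,0}\|_F^2\lesssim\rho_2:=q\varepsilon^2+b_2. \tag{A10}
$$

It remains to remove the two scale factors. The constraint gives $1=(\hat D_2)_{11}=\tau_1(S_2)_{11}$, and $|(S_2)_{11}-1|\le\nu_2$. So $|\tau_1-1|\lesssim\varepsilon$. Moreover, by (2),
$$
\tau_1\tau_2-1=\frac1p\sum_t\frac{\sigma_t^2-V_t+\delta_t'\Sigma_0\delta_t}{V_t},
$$
so the Cauchy–Schwarz inequality gives $p(\tau_1\tau_2-1)^2\lesssim\rho_1$. Therefore $p(\tau_2-1)^2\lesssim\rho_1$ and $q(\tau_1-1)^2\lesssim\rho_2$. Since $\rho_1,\rho_2\to0$, (A10) now gives $\|\hat D_k-D_{k,0}\|_F^2\lesssim\rho_k$.

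### A2.4. Existence of a minimizer

At any parameter value, let $x_t'$ and $y_s'$ be the rows of $T_1$ and $T_2$, and put $a_{ts}=(D_1)_{tt}(D_2)_{ss}$. By Lemma A.1(a),
$$
F\ge\sum_{t,s}\left\{\log a_{ts}+\frac{\|x_t\|^2\|y_s\|^2}{2d^2a_{ts}}\right\}.
$$
Every summand is bounded below, because $\|x_t\|,\|y_s\|\ge1$. On a sublevel set of $F$, every summand is therefore also bounded above. This bounds the rows and keeps each $a_{ts}$ away from zero and infinity. Since $(D_2)_{11}=1$, the sublevel sets are compact, and the minimum is attained.

For large $n$, all these conclusions hold simultaneously for every blockwise minimizer on an event of probability at least $1-\alpha$. As $\alpha$ is arbitrary and $K$ does not depend on it, the theorem follows. ■

## Appendix 3. Proof of Proposition 4.3

### A3.1. The shrinkage parameters

Take $q=1$, $\Sigma_0=I_p$ and $n=p^3$, with $p\to\infty$ and all tuning parameters zero. Then $s_1\le p$ and $s_2=1$, so (C1)–(C3), (5) and the upper bounds in (4) hold.

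Let $Y$ be the $n\times p$ data matrix. Each row of $\hat T_1$ is a least squares fit, so $\|Y\delta_t\|^2$ is $\chi^2_{t-1}$ conditionally on the first $t-1$ columns of $Y$. The sum over $t$ is therefore $\chi^2_{p(p-1)/2}$. By Lemma A.1(a), whose proof does not involve the tuning parameters, $\|Y\|^2\le3n/2$ with probability tending to one. Hence $\|\hat T_1-I\|_F^2\ge p^2/(4n)$ with probability tending to one, whereas $s_1s_2\varepsilon^2\le p\log p/n$.

### A3.2. The smoothing term

Let $m\to\infty$, and take
$$
p=m^6,\qquad q=m^2,\qquad n=\lceil m^{19}\log(pq)\rceil,\qquad D_{1,0}=I,\qquad D_{2,0}=I .
$$
Set every entry of $T_{2,0}$ below the diagonal to $q^{-2}$. Set every entry of $T_{1,0}$ below the diagonal to $p^{-2}$, and then add $1/2$ to its $(2,1)$ entry. Choose $\lambda_{sm,1}=1/m$, $\lambda_{sm,2}=0$, and any shrinkage parameters satisfying (4).

Since $\|T_{1,0}-I\|\le1/2+1/p$ and $\|T_{2,0}-I\|\le1/q$, (C1) holds. Also $s_1\asymp m^{12}$, $s_2\asymp m^4$, $\varepsilon^2\asymp m^{-19}$ and $R(T_{1,0})=1/4$, so (C2), (C3) and (5) hold. In this model,
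$$
\mu_1=m^{-3},\qquad \kappa_1\asymp m^{-3},\qquad \lambda_1\asymp m^{-17/2},\qquad b_1\asymp m^{-12},\qquad p\varepsilon^2\asymp m^{-13}.
$$

Let $x$ be the error in the $(2,1)$ entry of $\hat T_1$. By Appendix 2, uniformly over blockwise minimizers, $\|\hat T_1-T_{1,0}\|_F=o_P(1)$, $\nu_1=O_P(\varepsilon)$ and $\tau_2=1+o_P(1)$. Thus $V_1=1+O_P(\varepsilon)$ and $V_2=1+x^2+O_P(\varepsilon)$. Stationarity of (3) in that entry reads
$$
\frac{2\{x+O_P(\varepsilon)\}}{V_2}+\lambda_1+2\mu_1\{\tfrac12+o_P(1)\}=0,
$$
so $x=-\{\tfrac12+o_P(1)\}m^{-3}$. By (2),
$$
\|\hat D_1-I\|_F^2\ge\tfrac12\tau_2^2(V_2-V_1)^2=\{\tfrac1{32}+o_P(1)\}\,m^{-12}.
$$
This is of order $b_1$, and it exceeds $p\varepsilon^2$ by a factor of order $m$. ■
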